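\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem,booktabs,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Honest Inference for Nonparametric Regression with Unknown Variances:\\ Optimal Length and Adaptation to Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Gaussian regression with known error variances, an interval that is honest over a smoothness class cannot improve on the minimax order of length, even at very smooth functions. This fact is the basis of fixed-length bias-aware inference. We show that it fails when the variances are unknown, and we determine what replaces it. For every joint law of the regressor and the unobserved variance that satisfies a doubling condition, every assumed smoothness, and every higher smoothness of the true function, we give an explicit formula for the optimal length, up to constants and logarithmic factors in the sample size. A single interval attains all of these lengths. It is calibrated by an empirical Bernstein inequality for counts, and it has at least nominal coverage in every finite sample under independent, symmetric, unimodal errors with arbitrary heteroskedasticity. The matching lower bound holds even when the law of the variances is known. Under one fixed error distribution, intervals that are honest over Lipschitz functions must have worst-case length $n^{-1/3}$, yet they can have length $n^{-2/5}$ over a ball of twice differentiable functions, up to logarithms. If the median noise level is bounded, such gains stop at twice the assumed smoothness. The formula also shows that shrinking every regression error can make the optimal interval longer by a power of $n$.
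\end{abstract}

\section{Introduction}

A confidence interval for a regression function at a point is honest over a class of functions if it covers with probability at least $1-\alpha$ for every member of the class (Li, 1989). For Gaussian errors with known variances, the order of the optimal length is well understood. Over a convex symmetric class, a fixed-length confidence interval (FLCI) around a linear estimator is minimax up to a constant (Donoho, 1994). Moreover, no honest interval beats it by more than a constant factor, even when the true function is identically zero (Low, 1997; Cai \& Low, 2004; Armstrong \& Koles\'ar, 2018). Smoothness that the researcher has not assumed is therefore of no use.

In applications the variances are unknown. Yuan, Klaassen, and Dette (2026) construct empirical Bernstein confidence intervals (EBCIs) with an estimated variance, assuming that the variance function is Lipschitz and positive at the point of interest. They also ask whether smaller noise is always beneficial, and they show that normal critical values can undercover badly when the noise is small. That is a defect of one method, which their calibration is designed to repair. It leaves open how the \emph{best} honest interval depends on the noise, in particular when some observations are far more precise than others and one does not know which. We answer this question.

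\paragraph{Objectives}
Given a class of $S$-smooth functions, we look for one interval that meets three requirements.
\begin{enumerate}[label=\textbf{G\arabic*},ref=G\arabic*]
\item\label{G1} \textbf{Finite-sample safety.} Coverage is at least $1-\alpha$ for every sample size, design and sequence of variances.
\item\label{G2} \textbf{Sharpness in the noise.} The length matches that of the best honest interval built with knowledge of the joint law of regressor and variance.
\item\label{G3} \textbf{Sharpness in the smoothness.} If the true function has smoothness $T\ge S$, the length matches that of the best honest interval tailored to $T$.
\end{enumerate}
In the classical theory, \ref{G3} adds nothing to \ref{G2}. With unknown variances it does.

\paragraph{Contributions}
\begin{enumerate}[label=\textbf{C\arabic*}]
\item We characterize the optimal length by an explicit radius, defined in \eqref{eq:R}. We construct an interval that satisfies \ref{G1}, and that satisfies \ref{G2} and \ref{G3} up to logarithmic factors in the sample size (Theorems~\ref{th:safe}--\ref{th:lower}).
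\item We show that honest intervals can be shorter at smoother functions by a power of $n$. No function is removed from the class, and the notion of coverage is not weakened. Fixed-length intervals are then suboptimal in rate. We also show that smaller noise can harm every procedure (Proposition~\ref{prop:example}).
\item We determine the limits of this adaptation. It does not occur when the regressor determines the variance up to a constant factor. It saturates at $T=2S$ when the median noise level is bounded, and it is only partial (Propositions~\ref{prop:classical}--\ref{prop:full}). The gain is lost if coverage is required under all symmetric errors (Theorem~\ref{th:sym}).
\end{enumerate}

\paragraph{Literature Review}
Robust bias correction (Calonico, Cattaneo, \& Farrell, 2018), feasible FLCIs (Armstrong \& Koles\'ar, 2020) and EBCIs all summarize the noise by one local variance. The usual ways around Low's theorem change the problem. They impose shape constraints on the function (Cai, Low, \& Xia, 2013), remove functions from the class (Gin\'e \& Nickl, 2010), or replace pointwise coverage by $L^2$ coverage (Robins \& van der Vaart, 2006). For point estimation, Chichignoud and Lederer (2014) and Young, Shah, and Samworth (2026) adapt to an unknown error law, and Ga\"iffas (2005) treats degenerate designs.

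The closest work on unknown variances concerns a common mean (Chierichetti, Dasgupta, Kumar, \& Lattanzi, 2014; Liang \& Yuan, 2020; Devroye, Lattanzi, Lugosi, \& Zhivotovskiy, 2023; Compton \& Valiant, 2024, 2025) or a linear model (Compton \& Schramm, 2026). It is known there that moderately noisy observations can mask precise ones. We borrow two ideas from this literature. Our statistic is the balance statistic of Compton and Valiant (2024), taken about a polynomial. Our signal-to-noise ratio $j_x$ is a population version of the admissibility condition of Devroye et al.\ (2023). Smoothness plays no role in those models, so the question in \ref{G3} does not arise in them.

Our lower bound is related to Arias-Castro, Donoho, and Huo (2006), who give $n^{1/(1+T)}$ as the number of points on a $T$-smooth curve that can be detected in uniform clutter. We need a total variation bound of this kind for curves surrounded by points at all scales, in clutter that varies with the regressor.

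\section{From Known to Unknown Variances}\label{sec:2}

We observe $(X_i,Y_i)$, $i=1,\dots,n$, from the model
\begin{equation}\label{eq:model}
Y_i=m(X_i)+\sigma_i\varepsilon_i .
\end{equation}
The pairs $(X_i,\sigma_i)\in[-1,1]\times[0,\infty)$ are i.i.d., and we call their law the \emph{profile}. The $\varepsilon_i$ are i.i.d.\ standard normal and independent of these pairs. The $\sigma_i$ are not observed. The target is $m(0)$. The design density $f_X$ may vanish on one side of $0$, so boundary points are included.

For an integer $S\ge1$ and $M>0$, let $\cH(S,M)$ be the set of functions on $[-1,1]$ whose $(S-1)$-th derivative is Lipschitz with constant $M$. Throughout, $(S,M)$ is the assumed smoothness. The actual smoothness is $(T,M')$, where $T\ge S$ is an integer and $0<M'\le M$. Fix $\alpha\in(0,1/4)$ and define the optimal length
\begin{equation}\label{eq:L}
\cL_n(T,M')=\inf_{\CI}\ \sup_{m\in\cH(S,M)\cap\cH(T,M')}\operatorname{median}_m|\CI| .
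\end{equation}
The infimum runs over all intervals that are honest over $\cH(S,M)$ under the given profile. They may depend on the profile and on $(T,M')$. The minimax length is $\cL_n(S,M)$.

\subsection{Small Noise Can Help, and It Can Hurt}

The following profiles do not depend on $n$.

\begin{proposition}\label{prop:example}
Let $\mu\ge0$ and $0\le\nu\le1/2$, and let $X$ be uniform on $[-1,1]$. Given $X=x$, let $\sigma=0$ with probability $|x|^\mu/2$, and let $\sigma=|x|^\nu$ otherwise. Then, up to powers of $\log n$,
\[
\cL_n(T,M')\asymp n^{-S/\Gamma},\qquad
\Gamma=\min\Big\{2S+1-2\nu,\ \ \mu+\max\Big(1,\frac{\mu+\nu}{T}\Big)\Big\}.
\]
The interval of Section~\ref{sec:3} attains these rates without knowing $\mu$, $\nu$, $T$ or $M'$.
\end{proposition}

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$S$ & $(\mu,\nu)$ & $T=S$ & $T=S+1$ & $T\ge S+2$\\
\midrule
1 & $(3/2,\,0)$ & $n^{-1/3}$ & $n^{-2/5}$ & $n^{-2/5}$\\
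2 & $(10/3,\,0)$ & $n^{-2/5}$ & $n^{-9/20}$ & $n^{-6/13}$\\
\midrule
1 & $(1,\,0)$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
1 & $(1,\,1/3)$ & $n^{-3/7}$ & $n^{-1/2}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{\it Optimal length, up to logarithms, at $T$-smooth functions among intervals that are honest over $S$-smooth functions.}
\label{tab:1}
\end{table}

The first two rows of Table~\ref{tab:1} show adaptation. The minimax length is the classical $n^{-S/(2S+1)}$, so every honest fixed-length interval is at least this long. At smoother functions an honest interval can be polynomially shorter.

The last two rows answer the question of Yuan et al.\ (2026) for optimal procedures. The fourth row is obtained from the third by multiplying each error by $|X_i|^{1/3}\le1$. This reduction of the noise slows the minimax length from $n^{-1/2}$ to $n^{-3/7}$.

One mechanism explains both effects. Precise observations lie on the graph of $m$. They can be recognized only if they stand out against the noisy observations that fall into a thin tube by chance. A smoother graph fits into a thinner tube around a polynomial, which helps. Shrinking the other errors pushes more noisy observations into the tube, which hurts.

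\subsection{The Detection Radius}

For $t>0$ define
\[
a_x(t)=f_X(x)\,\P(\sigma\le t\mid X=x),\qquad
b_x(t)=f_X(x)\,\E\big[\min(1,t/\sigma)\mid X=x\big],
\]
and put $j_x(t)=a_x(t)^2/b_x(t)$, with $0/0=0$. Consider a tube of height $t$ around the graph, over a window of length $w$ near $x$. It contains about $nw\,b_x(t)$ observations. About $nw\,a_x(t)$ of them are precise enough to mark the position of the graph. Thus $nw\,j_x(t)$ is a squared signal-to-noise ratio.

Call $r>0$ \emph{detectable at level $\lambda$} if there are $x\in[-1,1]$ and $w,t>0$ such that
\begin{equation}\label{eq:det}
w\le|x|,\qquad M|x|^S\le r,\qquad M'w^T\le t,\qquad
nw\,j_x(t)\min(1,r/t)^2\ge\lambda .
\end{equation}
We call $(x,w,t)$ a witness for $r$. The \emph{detection radius} is
\begin{equation}\label{eq:R}
R_n(\lambda;T,M')=\inf\{r>0:\ r\text{ is detectable at level }\lambda\},
\end{equation}
with $\inf\emptyset=\infty$. It depends on $n$ and $\lambda$ only through $n/\lambda$.

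The two smoothness levels have separate roles in \eqref{eq:det}. The assumed smoothness sets the usual bias budget $M|x|^S\le r$. The actual smoothness sets the thinnest usable tube, $t\ge M'w^T$. This second constraint has no counterpart in the classical theory.

\section{Empirical Bernstein Calibration of Strip Counts}\label{sec:3}

Coverage requires only the first of the following assumptions.

\begin{assumption}\label{as:1}
The pairs $(X_i,Y_i)$ are independent, with $X_i\in[-1,1]$. Given $X_i$, the error $e_i=Y_i-m(X_i)$ is symmetric and unimodal about $0$. An atom at $0$ is allowed.
\end{assumption}

\begin{assumption}\label{as:2}
Model \eqref{eq:model} holds. For some $K\ge1$ we have $f_X\le K$, and $a_x(t)\le K a_{x'}(Kt)$ whenever $t>0$ and $1/2\le x'/x\le2$.
\end{assumption}

Assumption~\ref{as:1} allows fixed designs and a different error law for each observation, and it requires no moments. Assumption~\ref{as:2} holds when $f_X$ and $\sigma$ are bounded away from zero and infinity. It holds with $K=1$ when $X$ is uniform and $\sigma$ is independent of $X$, whatever the law of $\sigma$. It is preserved, with a larger $K$, when $\sigma$ or the design density is multiplied by a positive power of $|x|$. The profile may depend on $n$.

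\subsection{Construction and Finite-Sample Safety}

For a closed interval $A\subset[-1,1]$, a polynomial $q$ and $s>0$, count the observations in the strips just above and just below $q$:
\begin{align*}
N^+(A,q,s)&=\#\{i:X_i\in A,\ 0<Y_i-q(X_i)\le s\},\\
N^-(A,q,s)&=\#\{i:X_i\in A,\ 0<q(X_i)-Y_i\le s\}.
\end{align*}
For integers $D\ge1$ put
\[
\kappa_D=\sqrt2+\sqrt{2\ell_D},\qquad
\ell_D=(2D+2)\log(2n+1)+\log(2^{D+3}/\alpha).
\]
The interval is built in two steps.
\begin{itemize}
\item[(1)] Call $(A,q)$ a \emph{floor} if $\sqrt{N^+}-\sqrt{N^-}>2\kappa_D$ for some $s>0$ and some $D>\deg q$. Call it a \emph{ceiling} if the same holds with $N^+$ and $N^-$ exchanged.
\item[(2)] Call a polynomial $\pi$ of degree less than $S$ \emph{plausible} if
\begin{align*}
\max_{x\in A}\{\pi(x)+M|x|^S-q(x)\}&\ge0\quad\text{for every floor }(A,q),\\
\min_{x\in A}\{\pi(x)-M|x|^S-q(x)\}&\le0\quad\text{for every ceiling }(A,q).
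\end{align*}
Let $\widehat{\CI}$ be the closed convex hull of the values $\pi(0)$ over all plausible $\pi$.
\end{itemize}
A floor certifies that $m\ge q$ somewhere on $A$, in the manner of multiscale testing (D\"umbgen \& Spokoiny, 2001). Comparing square roots of counts is an empirical Bernstein calibration, since each count serves as its own variance proxy. The only inputs are $S$, $M$ and $\alpha$.

Coverage holds over a Taylor class that contains $\cH(S,M)$. Let $\Theta(S,M)$ be the set of measurable $m$ for which some polynomial $\pi_m$ of degree less than $S$ satisfies $|m(x)-\pi_m(x)|\le M|x|^S$ on $[-1,1]$.

\begin{theorem}[finite-sample safety]\label{th:safe}
Under Assumption~\ref{as:1}, for every $n\ge1$ and every $m\in\Theta(S,M)$,
\[
\P\big(m(0)\in\widehat{\CI}\big)\ge1-\alpha .
\]
\end{theorem}

\subsection{Adaptive Length}

\begin{theorem}[adaptive length]\label{th:upper}
Let Assumption~\ref{as:2} hold and let $m\in\cH(S,M)$. There is a constant $C_1$, depending only on $S$ and $K$, such that with probability at least $1-\alpha$ the interval covers $m(0)$ and
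\[
|\widehat{\CI}|\le10S(4S)^{S-1}\,R_n\big(C_1T\log(n/\alpha);\,T,M'\big)
\]
for all $T\ge S$ and $0<M'\le M$ with $m\in\cH(T,M')$.
\end{theorem}

\begin{remark}\rm
The event used in both proofs does not involve the evaluation point. Repeating step (2) at every point of $[-1,1]$ therefore gives a band with simultaneous coverage at least $1-\alpha$ over $\cH(S,M)$.
\end{remark}

\section{The Optimal Length}\label{sec:4}

The next theorem shows that no procedure does better, even with oracle knowledge.

\begin{theorem}[lower bound]\label{th:lower}
Consider model \eqref{eq:model} with $n\ge2$ and any profile such that $f_X\le K$. Let $\CI$ be honest over $\cH(S,M)$ under this profile. Then for every $0<r<R_n((\log n)^{-5};T,M')$,
\[
\sup_{m\in\cH(S,M)\cap\cH(T,M')}\P_m\big(|\CI|\ge cr\big)\ge1-2\alpha-\frac{C}{\sqrt{\log n}} .
\]
Here $c>0$ depends only on $S$, and $C$ depends only on $S$, $T$ and $K$.
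\end{theorem}

Theorems~\ref{th:safe}--\ref{th:lower} together give the main result.

\begin{corollary}[optimal length]\label{cor:main}
Under Assumption~\ref{as:2}, for all $n\ge n_0(S,T,K,\alpha)$,
\[
c\,R_n\big((\log n)^{-5};T,M'\big)\ \le\ \cL_n(T,M')\ \le\ C_2\,R_n\big(C_1T\log(n/\alpha);T,M'\big),
\]
where $c$ and $C_2$ depend only on $S$. The same interval $\widehat{\CI}$ attains the upper bound for all such profiles and all $(T,M')$.
\end{corollary}

Thus $\widehat{\CI}$ with $n$ observations is as short, up to a constant, as the best oracle interval with order $n/(\log n)^6$ observations.

A comparison of two regression functions cannot prove Theorem~\ref{th:lower}. The distance between two data distributions depends only on the difference of the functions. Any such bound therefore applies also at $m=0$, where $\widehat{\CI}$ can be much shorter than the minimax length.

Instead we draw the function at random, with independent fluctuations at every scale. The error law is split into a narrow peak and a flat-topped remainder. The remainder barely reacts to a shift of size $r$. The peak does react, but along the random graph it is hidden among the points of the remainder. This is proved in Lemma~\ref{lem:hide}. The second moment of the likelihood ratio can be infinite here, so we use a fractional moment.

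\section{The Scope of Honest Adaptation}\label{sec:5}

By Corollary~\ref{cor:main}, statements about $R_n$ are statements about optimal length, up to logarithmic factors in the sample size. Note that $R_n(\lambda;T,M')\le R_n(\lambda;S,M)$ always holds.

\subsection{When the Classical Theory Survives}

\begin{proposition}\label{prop:classical}
Suppose that $s(X)\le\sigma\le Ks(X)$ for some function $s\ge0$. Then for all $(T,M')$,
\[
R_n(\lambda/K^2;S,M)\le R_n(\lambda;T,M').
\]
\end{proposition}

Noise that is uniformly small, or that vanishes at the evaluation point, therefore does not permit adaptation. What is needed is variation in the variance that the regressor does not explain.

\subsection{How Much Smoothness Can Be Used}

\begin{proposition}[saturation at $2S$]\label{prop:sat}
Suppose that $\P(\sigma\le\bar\sigma\mid X=x)\ge1/2$ for all $x$, and that $M'\bar\sigma\le M^2$. Then for all $T\ge S$ and $0<M''\le M$,
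\[
R_n(\lambda/17;\,2S,M')\le R_n(\lambda;T,M'').
\]
\end{proposition}

The value $2S$ cannot be lowered. In Proposition~\ref{prop:example} with $\nu=0$ and $2S-1<\mu<2S$, the rate at $T=2S$ is strictly faster than at $T=2S-1$. The range $[S,2S]$ is familiar from $L^2$ confidence balls (Robins \& van der Vaart, 2006). Here it appears for inference at a single point.

One part of Low's theorem holds for every profile. Let $R_n^\circ(\lambda)$ be the radius \eqref{eq:R} with $(S,M)$ replaced by $(T,M')$. It describes the optimal length when honesty is required only over the smoother class.

\begin{proposition}[no full adaptation]\label{prop:full}
Let $T>S$ and $B\ge1$. If $R_n(\lambda;T,M')<\min\{BR_n^\circ(\lambda),MB^{-S}\}$, then
\[
R_n(\lambda/B;S,M)\le R_n(\lambda;T,M').
\]
\end{proposition}

Take $B$ to be a power of $\log n$, and suppose that the lengths shrink polynomially. If an honest interval reaches the minimax length of the smoother class, then that length was already attainable over the whole class, with a logarithmic increase in the sample size.

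\subsection{Symmetry Alone Is Not Enough}

\begin{theorem}\label{th:sym}
Let $\CI$ be honest over $\cH(S,M)$ in every i.i.d.\ model with conditionally symmetric errors and design density at most $2K$. Consider model \eqref{eq:model} with $n\ge2$ and $f_X\le K$. Then for every $m\in\cH(S,M/2)$ and every $0<r<R_n((\log n)^{-5};S,M)$,
\[
\P_m\big(|\CI|\ge cr/2\big)\ge1-2\alpha-\frac{C}{\sqrt{\log n}},
\]
where $c$ is as in Theorem~\ref{th:lower} and $C$ depends only on $S$ and $K$.
\end{theorem}

Without unimodality, the worst-case lower bound thus applies even at $m=0$. The reason is that a visible smooth curve of points may have a rough, invisible mirror image, with the regression function halfway between the two. So the shape restriction in Assumption~\ref{as:1} cannot simply be dropped.

\section{Conclusions}

With unknown variances, the optimal length of an honest interval depends on the law of the variances, on the assumed smoothness and on the actual smoothness. The detection radius combines the three, and one interval attains it with finite-sample coverage. Two familiar principles fail in this model. Fixed-length intervals need not be rate-optimal at smooth functions, and less noise need not give shorter intervals.

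The results have limits. Optimality is proved for Gaussian errors and one regressor. The two bounds differ by a logarithmic factor in the sample size, which matters when $n/\lambda$ is close to a jump of $R_n$. For a regular variance function, our length bound is larger by a power of $\log n$ than those of the FLCI and the fixed-budget EBCI, and those intervals also allow skewed errors asymptotically. We have not optimized constants or computing time.

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arias-Castro, E., Donoho, D. L., \& Huo, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. \emph{Annals of Statistics}, 34, 326--349.
\item Armstrong, T. B., \& Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica}, 86, 655--683.
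\item Armstrong, T. B., \& Koles\'ar, M. (2020). Simple and honest confidence intervals in nonparametric regression. \emph{Quantitative Economics}, 11, 1--39.
\item Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. \emph{Indiana University Mathematics Journal}, 23, 69--94.
\item Cai, T. T., \& Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. \emph{Annals of Statistics}, 32, 1805--1840.
\item Cai, T. T., Low, M. G., \& Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Annals of Statistics}, 41, 722--750.
\item Calonico, S., Cattaneo, M. D., \& Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. \emph{Journal of the American Statistical Association}, 113, 767--779.
\item Chichignoud, M., \& Lederer, J. (2014). A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. \emph{Bernoulli}, 20, 1560--1599.
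\item Chierichetti, F., Dasgupta, A., Kumar, R., \& Lattanzi, S. (2014). Learning entangled single-sample Gaussians. \emph{Proceedings of SODA}.
\item Compton, S., \& Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Compton, S., \& Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. \emph{Proceedings of STOC}.
\item Compton, S., \& Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\item Derrida, B., Giacomin, G., Lacoin, H., \& Toninelli, F. L. (2009). Fractional moment bounds and disorder relevance for pinning models. \emph{Communications in Mathematical Physics}, 287, 867--887.
\item Devroye, L., Lattanzi, S., Lugosi, G., \& Zhivotovskiy, N. (2023). On mean estimation for heteroscedastic random variables. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 59, 1--20.
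\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 238--270.
\item D\"umbgen, L., \& Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics}, 29, 124--152.
\item Ga\"iffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. \emph{Mathematical Methods of Statistics}, 14, 1--27.
\item Gin\'e, E., \& Nickl, R. (2010). Confidence bands in density estimation. \emph{Annals of Statistics}, 38, 1122--1170.
\item Last, G., \& Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Annals of Statistics}, 17, 1001--1008.
\item Liang, Y., \& Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. \emph{Proceedings of COLT}.
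\item Low, M. G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics}, 25, 2547--2554.
\item Robins, J., \& van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Annals of Statistics}, 34, 229--253.
\item Vapnik, V. N., \& Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16, 264--280.
\item Wenocur, R. S., \& Dudley, R. M. (1981). Some special Vapnik--Chervonenkis classes. \emph{Discrete Mathematics}, 33, 313--318.
\item Young, E. H., Shah, R. D., \& Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
\item Yuan, Z., Klaassen, S., \& Dette, H. (2026). Safe and sharp honest inference for nonparametric smoothing via empirical Bernstein calibration. arXiv:2605.03781.
\end{list}
\endgroup

\appendix
\numberwithin{equation}{section}
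\numberwithin{lemma}{section}

\section{Proof of Results in Sections \ref{sec:2} and \ref{sec:3}}

We write $\phi$ for the standard normal density and $\phi_\sigma(y)=\phi(y/\sigma)/\sigma$. Since $\min(1,t/\sigma)=\int_1^\infty1[\sigma\le tu]\,u^{-2}du$, we have
\begin{equation}\label{eq:ab}
b_x(t)=\int_1^\infty a_x(tu)\,u^{-2}du .
\end{equation}
Also $j_x\le a_x\le b_x\le f_X(x)$, and $b_x(t)\le b_x(tu)\le u\,b_x(t)$ for $u\ge1$.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:example}:}
Assumption~\ref{as:2} holds with $K=2^{\max(\mu,\nu)}$. By Corollary~\ref{cor:main} it suffices to compute $R_n$. We have
\[
j_x(t)\asymp1\quad(t\ge|x|^\nu),\qquad
j_x(t)\asymp\frac{|x|^{2\mu}}{|x|^\mu+t|x|^{-\nu}}\quad(t<|x|^\nu).
\]
Let $r$ be small, put $h=(r/M)^{1/S}$, and fix $|x|\le h$. We maximize the last expression in \eqref{eq:det} over $w$ and $t$.

Over $t\ge|x|^\nu$, the maximum is of order $n|x|\min(1,r|x|^{-\nu})^2$.

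Over $t<|x|^\nu$, the best choice is $t=M'w^T\le r$. It gives the order $n\min(w|x|^\mu,\,w^{1-T}|x|^{2\mu+\nu})$. Over $w\le|x|$ this is largest at $w=|x|^{\max(1,(\mu+\nu)/T)}$, where it equals $n|x|^{\mu+\max(1,(\mu+\nu)/T)}$.

Both maxima are nondecreasing in $|x|$, the first because $\nu\le1/2$. At $|x|=h$ the larger one is of order $nh^\Gamma$. Hence $R_n(\lambda;T,M')\asymp(\lambda/n)^{S/\Gamma}$ as $\lambda/n\to0$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th:safe}:}
We work on the event $\Omega$ of Lemma~\ref{lem:count}. Suppose that $m<q$ on all of $A$. Given $X_i=x\in A$, put $d=q(x)-m(x)>0$. Observation $i$ is counted in $N^+$ if $e_i\in(d,d+s]$, and in $N^-$ if $e_i\in[d-s,d)$. Reflection about $d$ maps the first interval onto the second and moves each point closer to $0$. Assumption~\ref{as:1} therefore gives $\E N^+\le\E N^-$. On $\Omega$, the pair $(A,q)$ is then not a floor.

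So every floor has $m\ge q$ at some point of $A$. In the same way, every ceiling has $m\le q$ at some point of $A$. Hence $\pi_m$ is plausible, and $m(0)=\pi_m(0)\in\widehat{\CI}$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th:upper}:}
We again work on $\Omega$. Let $r$ be detectable at level $\lambda=C_1T\log(n/\alpha)$, with witness $(x,w,t)$. By symmetry we may take $x>0$. Put $d_0=\min(t,r)$ and $\bar t=Kt$. Since $M'w^T\le Mx^S\le r$, we have $M'w^T\le d_0$.

\smallskip\noindent\textbf{Step 1} (floors and ceilings exist).
Let $A\subset[x/2,x]$ be a closed interval of length $w/(4S)$. A Taylor polynomial $q_0$ of degree less than $T$ satisfies $|m-q_0|\le d_0$ on $A$. Take $q=q_0-2d_0$ and $s=8\bar t$.

Condition on $X_i=x'\in A$ and $\sigma_i=\sigma$. Put $d=m(x')-q(x')\in[d_0,3d_0]$. Let $p_\pm$ be the conditional probability that observation $i$ is counted in $N^\pm(A,q,s)$. For $\sigma>0$,
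\[
p_+-p_-=\int_{-d}^{d}\{\phi_\sigma(y)-\phi_\sigma(s+y)\}\,dy .
\]
Here $|y|\le3\bar t$ and $s+y\ge5\bar t$, so the integrand is nonnegative. If $\sigma\le\bar t$, it is at least $\phi_\sigma(y)/2$, which gives $p_+-p_-\ge\phi(1)d_0/\bar t$. This bound also holds for $\sigma=0$, where $p_+-p_-=1$. In all cases $p_\pm\le4\min(1,\bar t/\sigma)$.

Assumption~\ref{as:2} gives $a_{x'}(\bar t)\ge a_x(t)/K$. With \eqref{eq:ab} it also gives $b_{x'}(\bar t)\le Kb_x(K^2t)\le K^3b_x(t)$. Therefore
\[
\sqrt{\E N^+}-\sqrt{\E N^-}
=\frac{\E N^+-\E N^-}{\sqrt{\E N^+}+\sqrt{\E N^-}}
\ge c'\sqrt{nw\,j_x(t)}\;\frac{d_0}{t}\ge c'\sqrt\lambda ,
\]
where $c'$ depends only on $S$ and $K$. Since $\kappa_T^2$ is at most an absolute multiple of $T\log(n/\alpha)$, the right side exceeds $4\kappa_T$ when $C_1$ is large. On $\Omega$, the pair $(A,q_0-2d_0)$ is then a floor. By the same argument, $(A,q_0+2d_0)$ is a ceiling.

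\smallskip\noindent\textbf{Step 2} (extrapolation).
Let $\pi$ be plausible. The floor provides $z\in A$ with
\[
\pi(z)+r\ge q(z)\ge m(z)-3r\ge\pi_m(z)-4r .
\]
The ceiling provides $z'\in A$ with $(\pi-\pi_m)(z')\le5r$. By continuity, $|\pi-\pi_m|\le5r$ at some point of $A$.

Apply this to the $S$ intervals with left endpoints $x/2+kx/(2S)$, $k=0,\dots,S-1$. We obtain $S$ points of $[x/2,x]$, at mutual distance at least $x/(4S)$, at which $|\pi-\pi_m|\le5r$. Lagrange interpolation gives $|\pi(0)-m(0)|\le5S(4S)^{S-1}r$. Now take the infimum over $r$. \hfill$\square$

\section{Proof of Results in Section \ref{sec:4}}

Throughout this appendix, $L=\log n$ and $\lambda=L^{-5}$. Constants $C$ depend only on $S$, $T$ and $K$. We may assume that $n$ is large, since otherwise the claim holds after enlarging $C$.

We use three standard facts about Poisson processes with finite intensity.
\begin{itemize}
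\item If the intensities have densities $v_1$ and $v_2$, the total variation distance between the processes is at most $\|\sqrt{v_1}-\sqrt{v_2}\|_2$.
\item Deleting a component changes the law by at most its expected number of points.
\item Superposing the same independent process on two laws does not increase their distance.
\end{itemize}

\noindent\textbf{Proof of Theorem \ref{th:lower}:}
After dividing $Y$ by $M'$, we may assume $M'=1\le M$. Put
\[
h=\min\{1,(r/M)^{1/S}\},\qquad W=\{x:\ n^{-2}<|x|<h,\ f_X(x)>0\}.
\]

\smallskip\noindent\textbf{Step 1} (an envelope for $j_x$).
For $x\in W$ put $\rho_x=|x|^T\le r$ and $\delta_x^2=\lambda/(n|x|)$. Then
\begin{equation}\label{eq:budget}
\delta_x^2\ge n^{-2},\qquad \int_W n\delta_x^2\,dx\le4\lambda L .
\end{equation}
In Steps 1--3 we fix $x$ and drop it from the notation. The number $r$ is not detectable. Applying this with $w=\min(|x|,t^{1/T})$ gives, for all $t>0$,
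\begin{equation}\label{eq:eta}
\sqrt{j(t)}\le\eta(t):=\delta\max\{(\rho/t)^{1/(2T)},\ 1,\ t/r\}.
\end{equation}
Since $\eta(tu)\le u\eta(t)$ for $u\ge1$, all parts of Lemma~\ref{lem:shape} apply. Let $P$ and $f$ be as in that lemma. Split
\[
P=\bar f+g,\qquad \bar f(y)=f(\max(|y|,\rho)),
\]
where we identify densities with measures. The \emph{peak} $g$ is a nonnegative symmetric measure on $[-\rho,\rho]$. Its mass is at most $b(\rho)$.

\smallskip\noindent\textbf{Step 2} (the flat-topped part).
We claim that
\begin{equation}\label{eq:hell}
\big\|\sqrt{\bar f}-\sqrt{\bar f(\cdot-s)}\big\|_2^2\le CL\delta^2\qquad\text{for }|s|\le3r .
\end{equation}
Write $\sqrt{\bar f}=v_1+v_2$, where $v_2(y)=\sqrt{f(\max(|y|,r))}$. By Lemma~\ref{lem:shape}(iii),
\[
\|v_2-v_2(\cdot-s)\|_2^2\le s^2\|v_2'\|_2^2
\le C\int_r^{nr}\frac{\delta^2}{y}\,dy+Cr^2\int_{nr}^\infty\frac{dy}{y^3}\le CL\delta^2 .
\]
The function $v_1$ vanishes for $|y|\ge r$. By the same lemma, $0\le v_1(y)\le C\delta\max(|y|,\rho)^{-1/2}$. Put $t_0=r/n^2$. If $\rho\ge t_0$, this bound gives $\|v_1\|_2^2\le CL\delta^2$.

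If $\rho<t_0$, the region $|y|>t_0$ again contributes at most $CL\delta^2$ to $\|v_1\|_2^2$. The remaining region contributes at most $P[-t_0,t_0]\le b(t_0)$. By Lemma~\ref{lem:shape}(ii), $\sqrt{b(t_0)}\le\sqrt{Kt_0/r}+\delta\le C\delta$. This proves \eqref{eq:hell}.

\smallskip\noindent\textbf{Step 3} (the peak).
Let $W_1=\{x\in W:b_x(\rho_x)>4\delta_x^2\}$, and suppose $x\in W_1$. Then $a(\rho)\le\delta\sqrt{b(\rho)}\le b(\rho)/2$. Lemma~\ref{lem:shape}(i) thus gives $f(\rho)\asymp f(2\rho)\asymp b(\rho)/\rho$. Put $p=(1+1/T)/2$ and define
\[
\beta=2nf(2\rho),\qquad u=\frac{g}{f(2\rho)},\qquad
\tau^{2p}=\frac{\lambda\rho}{nb(\rho)}=\rho^{2p}\frac{\delta^2}{b(\rho)} .
\]
Since $1<2p\le2$, we have $n^{-2T-2}\le\tau\le\rho/2$. Moreover $\beta\tau^{2p}\le C\lambda$ and $\beta u(\R)\le2Kn$. For $t\le\rho$,
\[
\eta(t)\,t^{-3/2}=\sqrt{b(\rho)/\rho}\ \tau^p\,t^{-p-1}.
\]
Lemma~\ref{lem:shape}(ii) now gives $b(\tau)/\tau\le4b(\rho)/\rho$, so that $u[-\tau,\tau]\le C\tau$. For $\tau<y\le\rho$, Lemma~\ref{lem:shape}(iii) gives
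\[
\sqrt{f(y)}-\sqrt{f(\rho)}\le C(\tau/y)^p\sqrt{b(\rho)/\rho}.
\]
Hence $u$ has density at most $C(\tau/|y|)^p$ on $|y|>\tau$. These are the conditions of Lemma~\ref{lem:hide}.

\smallskip\noindent\textbf{Step 4} (the peak is invisible).
Let $\xi$ equal the random function of Lemma~\ref{lem:prior} on $[0,1]$, and the reflection of an independent copy on $[-1,0]$. For a family of measures $G_x$, let $\Pi\{G_x\}$ be the law of the Poisson process on $W\times\R$ with intensity $2n\,dx\,G_x(dy)$.

Let $\psi$ be a deterministic function with $|\psi|\le r$. Let $\chi$ be a random function determined by $\xi$, with $|\chi|\le2r$. We claim that
\begin{equation}\label{eq:key}
\TV\Big(\E_\xi\,\Pi\big\{\bar f_x(\cdot-\chi(x))+g_x(\cdot-\psi(x)-\xi(x))\big\},\ \Pi\{\bar f_x\}\Big)\le\frac{C}{\sqrt L}.
\end{equation}
We pass from the first law to the second in four moves.
\begin{enumerate}[label=(\alph*)]
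\item Given $\xi$, replace $\bar f_x(\cdot-\chi(x))$ by $\bar f_x(\cdot-\psi(x))$. By \eqref{eq:budget} and \eqref{eq:hell}, the cost is at most $C\sqrt{\lambda L^2}$.
\item Delete the peaks at $x\in W\setminus W_1$. Their mass is at most $4\delta_x^2$, so the cost is at most $C\lambda L$.
\item Delete the peaks at $x\in W_1$. In the coordinate $y-\psi(x)$, the flat-topped process is the superposition of a process of intensity $\beta_x$ on $\{x\in W_1,\ |y|\le2\rho_x\}$ and an independent remainder. Neither depends on $\xi$. Lemma~\ref{lem:hide}, applied on each side of $0$, bounds the cost by $C/\sqrt L$.
\item Replace $\bar f_x(\cdot-\psi(x))$ by $\bar f_x$, at the same cost as in (a).
\end{enumerate}

\smallskip\noindent\textbf{Step 5} (conclusion).
If $r\ge M$, let $\psi\equiv cr$. Otherwise let $\psi(x)=cr\varphi(2x/h)$, with $\varphi$ as in the proof of Lemma~\ref{lem:prior}. For small $c=c(S)\le1$ we have $\psi\in\cH(S,M/2)$, and $\psi(0)=cr$. Consider the random functions
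\[
m_0=\xi\in\cH(S,M)\cap\cH(T,1),\qquad m_1=\xi+\psi\in\cH(S,M).
\]
They satisfy $m_0(0)=0$ and $m_1(0)=cr$.

First let the sample size be Poisson with mean $2n$. The observations with $|X|>h$ have the same law under $m_0$ and $m_1$, and they are independent of the others. The expected number of observations with $|X|\le n^{-2}$ is at most $4K/n$. On $W$, both mixtures are within $C/\sqrt L$ of $\Pi\{\bar f_x\}$, by \eqref{eq:key} with $\chi=m_0$ and with $\chi=m_1$.

With probability at least $1-C/n$ the Poisson sample has at least $n$ points, and $n$ of them chosen at random form an i.i.d.\ sample. So the two mixtures of $n$-samples are also within $C/\sqrt L$ of each other.

Under the first mixture, honesty now gives $\P(0\in\CI)\ge1-\alpha$ and $\P(cr\in\CI)\ge1-\alpha-C/\sqrt L$. Both events occur with probability at least $1-2\alpha-C/\sqrt L$. This is an average over $m_0$, so it bounds the supremum from below. \hfill$\square$

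\section{Proof of Results in Section \ref{sec:5}}

\noindent\textbf{Proof of Proposition \ref{prop:classical}:}
Let $(x,w,t)$ be a witness for $r$ at level $\lambda$. Then $j_x(t)>0$, so $t\ge s(x)$. Put $t'=K\max(t,r)$. We have $j_x(t')=f_X(x)\ge j_x(t)$, $t'\ge r\ge Mw^S$, and $\min(1,r/t')=\min(1,r/t)/K$. Thus $(x,w,t')$ is a witness at level $\lambda/K^2$ for actual smoothness $(S,M)$. \hfill$\square$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:sat}:}
Let $(x,w,t_0)$ be a witness for $r$ at level $\lambda$ and smoothness $(T,M'')$. Put
\[
\rho=M'|x|^{2S},\qquad \delta^2=\frac{\lambda}{17n|x|},\qquad t_1=\max(\bar\sigma,r).
\]
Then $\rho\le r$ and $\rho t_1\le r^2$. Suppose that $r$ is not detectable at level $\lambda/17$ for $(2S,M')$. Taking the window $|x|$ gives $j_x(t)<\delta^2\max(1,t/r)^2$ for all $t\ge\rho$. It follows that $t_0<\rho$, and so $b_x(\rho)\ge j_x(t_0)\ge17\delta^2$.

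On the other hand, $a_x(t_1)\ge f_X(x)/2\ge b_x(t_1)/2$. Hence $b_x(t_1)\le4j_x(t_1)\le4\delta^2t_1^2/r^2$. Lemma~\ref{lem:shape}(ii), applied between $\rho$ and $t_1$, yields
\[
\sqrt{b_x(\rho)/\rho}\le\frac{2\delta\sqrt{t_1}}{r}+\frac{\delta}{\sqrt\rho}+\frac{\delta\sqrt{t_1}}{r}\le\frac{4\delta}{\sqrt\rho}.
\]
Thus $b_x(\rho)\le16\delta^2$, a contradiction. \hfill$\square$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:full}:}
Let $r<\min\{BR_n^\circ(\lambda),MB^{-S}\}$ be detectable, with witness $(x,w,t)$. Then $|x|\le1/B$, so $M'|x|^T\le r|x|\le r/B<R_n^\circ(\lambda)$. The same triple is a witness for $\max\{M'|x|^T,\min(t,r)\}$ in the problem that defines $R_n^\circ$. Therefore
\[
t\ge R_n^\circ(\lambda)>r/B\ge M(w/B)^S .
\]
So $(x,w/B,t)$ is a witness for $r$ at level $\lambda/B$ and actual smoothness $(S,M)$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th:sym}:}
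We use the notation of the proof of Theorem~\ref{th:lower}, with $(T,M')=(S,M)$. Put $\chi=(\psi+\xi)/2\in\cH(S,M/2)$. Given $\xi$, define a measure $dx\,G_x(dy)$ for the pair $(X,Y-m(X))$ by
\[
G_x=\bar f_x(\cdot-\chi(x))+g_x+g_x(\cdot-2\chi(x))\quad(x\in W),\qquad
G_x=P_x(\cdot-\chi(x))\quad(x\notin W).
\]
Each $G_x$ is symmetric about $\chi(x)$. The total mass lies in $[1,2]$ and does not depend on $\xi$. After normalization we obtain a model with symmetric errors, design density at most $2K$, and regression function $m+\chi\in\cH(S,M)$. Its target is $m(0)+cr/2$.

Consider the Poisson process with intensity $2n\,dx\,G_x(dy)$. The component $g_x$ does not depend on $\xi$. By \eqref{eq:key}, the mixture over $\xi$ is therefore within $C/\sqrt L$ of $\Pi\{\bar f_x+g_x\}=\Pi\{P_x\}$ on $W$. The latter is the law under model \eqref{eq:model} with regression function $m$. Step 5 of the proof of Theorem~\ref{th:lower} now shows that, under this model, $\CI$ contains both $m(0)$ and $m(0)+cr/2$ with the stated probability. \hfill$\square$

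\section{Technical Lemmas}

\begin{lemma}[empirical Bernstein inequality for counts]\label{lem:count}
Let the observations be independent. With probability at least $1-\alpha$, the following event $\Omega$ occurs: for all $D\ge1$, all $A$ and $s$, and all $q$ of degree less than $D$,
\[
\Big|\sqrt{N^\pm(A,q,s)}-\sqrt{\E N^\pm(A,q,s)}\Big|\le\kappa_D .
\]
\end{lemma}

\begin{lemma}[shape of the error law]\label{lem:shape}
Fix $x$ with $0<f_X(x)\le K$ and drop it from the notation. Let $P$ be $f_X(x)$ times the law of $\sigma\varepsilon$ given $X=x$. Let $f$ be its density away from $0$.
\begin{enumerate}[label=(\roman*)]
\item For $y>0$, we have $P[-y,y]\le b(y)$ and $\phi(2)\{b(y)-a(y)\}/y\le f(2y)\le f(y)\le b(y)/y$.
\item For $0<t_0\le t_1$, we have $\sqrt{b(t_0)/t_0}=\sqrt{b(t_1)/t_1}+\frac12\int_{t_0}^{t_1}\sqrt{j(t)}\,t^{-3/2}dt$.
\item Suppose that $\sqrt j\le\eta$, where $\eta(tu)\le u\eta(t)$ for $u\ge1$. Then for $y>0$ and an absolute constant $C$,
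\[
|(\sqrt f)'(y)|\le C\min\{\eta(y),\sqrt K\}\,y^{-3/2}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[a random smooth function]\label{lem:prior}
Let $0<h\le1$ and $\gamma=1/\log n\le1/2$. There is a random function $\xi\in C^T(\R)$, vanishing outside $(0,h)$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $|\xi(x)|\le|x|^T$, and $\|\xi^{(i)}\|_\infty\le1/2$ for $i\le T$.
\item Let $z_1,\dots,z_k\in(0,h)$ be distinct, in any order. Let $\Delta_i$ be the distance from $z_i$ to $\{0,h,z_1,\dots,z_{i-1}\}$. For nonnegative measurable $F_1,\dots,F_k$,
\[
\E\prod_{i=1}^kF_i(\xi(z_i))\le\prod_{i=1}^k\ \sup_{|I|\ge c_T\gamma\Delta_i^{T+\gamma}}\ \frac1{|I|}\int_IF_i ,
\]
where the suprema run over intervals and $c_T>0$ depends only on $T$.
\end{enumerate}
\end{lemma}

\begin{lemma}[a hidden curve]\label{lem:hide}
Let $L=\log n$, $\lambda=L^{-5}$ and $p=(1+1/T)/2$. Let $\xi$ be as in Lemma~\ref{lem:prior}, and let $W_1\subset(0,h)$ be measurable. For $x\in W_1$, let $\beta_x>0$, let $\tau_x\in[n^{-2T-2},x^T/2]$, and let $u_x$ be a measure on $[-x^T,x^T]$, all measurable in $x$. Suppose that
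\[
\beta_x\tau_x^{2p}\le C_0\lambda,\qquad \beta_xu_x(\R)\le C_0n,\qquad u_x[-\tau_x,\tau_x]\le C_0\tau_x ,
\]
and that $u_x$ has density at most $C_0(\tau_x/|y|)^p$ on $|y|>\tau_x$.

Let $Q_0$ be the law of the Poisson process with intensity $\beta_x$ on $\{x\in W_1,\ |y|\le2x^T\}$. Let $Q$ be the law obtained by drawing $\xi$ and adding an independent Poisson process with intensity $\beta_x\,dx\,u_x(dy-\xi(x))$. Then $\TV(Q,Q_0)\le C/\sqrt L$, where $C$ depends only on $T$ and $C_0$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:count}:}
We use the symmetrization argument of Vapnik and Chervonenkis (1971). Fix $D$, and let $\mathcal V$ be the class of strips that define $N^+$ and $N^-$. The sets $\{y>q(x)\}$ with $\deg q<D$ have VC dimension at most $D$, and so do the sets $\{y<q(x)\}$ (Wenocur \& Dudley, 1981). By Sauer's lemma, $\mathcal V$ cuts at most $2(2n+1)^{2D+2}$ subsets out of any $2n$ points.

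Let $N(V)$ be the count in $V\in\mathcal V$, and let $N'(V)$ be the count in an independent copy of the sample. For fixed $V$ we have $\operatorname{Var}N'\le\E N$, and hence $\E(\sqrt{N'}-\sqrt{\E N})^2\le1$. So $|\sqrt{N'}-\sqrt{\E N}|\le\sqrt2$ with probability at least $1/2$. Also $|\sqrt N-\sqrt{N'}|\sqrt{N+N'}\le|N-N'|$. Therefore
\[
\P\Big(\exists V:\ \big|\sqrt N-\sqrt{\E N}\big|>\kappa_D\Big)
\le2\,\P\Big(\exists V:\ |N-N'|>\sqrt{2\ell_D(N+N')}\Big).
\]
Exchange each observation with its copy independently with probability $1/2$. Given the $2n$ points, $N-N'$ is then a sum of at most $N+N'$ independent random signs. By Hoeffding's inequality, each subset contributes probability at most $2e^{-\ell_D}$. The right side is thus at most $8(2n+1)^{2D+2}e^{-\ell_D}=\alpha2^{-D}$. Now sum over $D$. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:shape}:}
Write $\langle\cdot\rangle=f_X(x)\E[\,\cdot\mid X=x]$ and $z=y/\sigma$. Then
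\[
f(y)=y^{-1}\langle z\phi(z)\rangle,\qquad -f'(y)=y^{-2}\langle z^3\phi(z)\rangle ,
\]
where the integrands are $0$ at $\sigma=0$.

(i) Both $\P(|\varepsilon|\le z)$ and $z\phi(z)$ are at most $\min(1,z)$. This gives the upper bounds. For the lower bound, note that $b(y)-a(y)=\langle z\,1[z<1]\rangle$, and that $\phi_\sigma(2y)\ge\phi(2)z/y$ when $z<1$.

(ii) By \eqref{eq:ab}, $b(t)/t=\int_t^\infty a(s)s^{-2}ds$. So $\sqrt{b(t)/t}$ is locally absolutely continuous, with derivative $-\frac12\sqrt{j(t)}\,t^{-3/2}$.

(iii) We may assume that $f$ is not identically zero. The Cauchy--Schwarz inequality gives
\[
f'(y)^2/f(y)\le y^{-3}\langle z^5\phi(z)\rangle\le Cy^{-3}b(y).
\]
Since $b\le K$, this proves the bound with $\sqrt K$. It also proves the bound with $\eta$ when $a(y)>b(y)/2$, because then $b(y)\le4j(y)$.

Suppose now that $a(y)\le b(y)/2$. For $u\ge1$ we have $a(yu)=\sqrt{j(yu)b(yu)}\le u^{3/2}\eta(y)\sqrt{b(y)}$. Hence
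\[
y^2|f'(y)|\le\langle\min(1,z^3)\rangle=3\int_1^\infty a(yu)\,u^{-4}du\le2\eta(y)\sqrt{b(y)} .
\]
By (i), $f(y)\ge\phi(2)b(y)/(2y)$. The claim follows. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:prior}:}
Let $\varphi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and equal to $0$ outside $(-2,2)$. Let $\mathcal I$ be the set of pairs $(w,v)$ with $w\in\{1,\frac12,\frac14,\dots\}$, $v\in w\mathbb Z$ and $[v-3w,v+3w]\subset[0,h]$. With independent $U_{w,v}$ uniform on $[-1,1]$, put
\[
\xi(x)=c_0\gamma\sum_{(w,v)\in\mathcal I}w^{T+\gamma}\,U_{w,v}\,\varphi\Big(\frac{x-v}{w}\Big).
\]
At a given $x$, at most four terms of each scale $w$ are nonzero, and only scales $w\le x$ contribute. Moreover $\gamma\sum_ww^\gamma$ is bounded by an absolute constant. So the series and its first $T$ derivatives converge uniformly, and (i) holds for small $c_0=c_0(T)$.

Part (ii) is a form of local nondeterminism (Berman, 1973). Choose the scale $w\in(\Delta_k/8,\Delta_k/4]$ and a point $v\in w\mathbb Z$ with $|v-z_k|\le w/2$. Then $(w,v)\in\mathcal I$. The corresponding bump equals $1$ at $z_k$ and vanishes at $z_1,\dots,z_{k-1}$. Given all other coefficients, the first $k-1$ factors are fixed, and $\xi(z_k)$ is uniform on an interval of length $2c_0\gamma w^{T+\gamma}$. Integrate out $U_{w,v}$ and use induction on $k$. \hfill$\square$

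\medskip\noindent\textbf{Proof of Lemma \ref{lem:hide}:}
We may take $n$ large. Write $u_x=u_x^c+u_x^o$, where the \emph{core} $u_x^c$ is the restriction to $[-\tau_x,\tau_x]$ and $u_x^o$ is the \emph{outer part}.

We may assume that the core has a density. Indeed, convolve it with the uniform law on $[-\zeta\tau_x,\zeta\tau_x]$, where $0<\zeta\le1$. This preserves its mass and keeps it inside $[-x^T,x^T]$, and nothing else about the core is used below. The resulting law converges weakly to $Q$ as $\zeta\to0$, and total variation is weakly lower semicontinuous.

Put $\gamma=1/L$ and $\theta=(1-\gamma)/(T+\gamma)\in(0,1)$. Let $Z=dQ/dQ_0$. By the inequalities of Pinsker and Jensen,
\[
2\,\TV(Q,Q_0)^2\le\E_Q\log Z\le\theta^{-1}\log\E_QZ^\theta .
\]
It suffices to prove that $\E_QZ^\theta\le1+C/L$. Fractional moments are used in a similar way for pinning models (Derrida, Giacomin, Lacoin, \& Toninelli, 2009).

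\smallskip\noindent\textbf{Step 1} (expansion).
Condition on $\xi$. The observed configuration is the union of three independent Poisson processes: the background $\Xi_0$, the outer points $\Xi_o$ and the core points $\Xi_c$.

Let $\xi'$ be an independent copy of $\xi$. Write $\tilde u(x,y)=u_x(y-\xi'(x))$, and define $\tilde u^c$ and $\tilde u^o$ in the same way. With $\Lambda=\int_{W_1}\beta_xu_x(\R)\,dx$,
\[
Z=e^{-\Lambda}\,\E_{\xi'}\prod_{\Xi_0\cup\Xi_o\cup\Xi_c}(1+\tilde u)=\sum_{J\subset\Xi_c}Z_J,
\]
where
\[
Z_J=e^{-\Lambda}\,\E_{\xi'}\prod_J\tilde u^c\prod_{\Xi_c\setminus J}(1+\tilde u^o)\prod_{\Xi_0\cup\Xi_o}(1+\tilde u).
\]
We have $Z^\theta\le\sum_JZ_J^\theta$. By the multivariate Mecke formula (Last \& Penrose, 2017, Chapter 4), the expected sum over $k$-point sets $J$ is an integral against the core intensity, in which $\Xi_c\setminus J$ is replaced by a fresh copy of $\Xi_c$. We apply Jensen's inequality inside this integral. For a Poisson process, the expectation of $\prod(1+v)$ is the exponential of the integral of $v$ against the intensity. The background contributes exactly $e^{\Lambda}$. We obtain
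\begin{equation}\label{eq:mecke}
\E[Z^\theta\mid\xi]\le\sum_{k\ge0}\int_{x_1<\dots<x_k}H_k^\theta\ \prod_{i=1}^k\beta_{x_i}u^c_{x_i}(y_i-\xi(x_i))\,dy_i\,dx_i ,
\end{equation}
where
\begin{align*}
H_k&=\E_{\xi'}\Big[\prod_{i=1}^ku_{x_i}^c(y_i-\xi'(x_i))\ \exp\int_{W_1}F_x(\xi'(x))\,dx\Big],\\
F_x(s)&=\beta_x\int\big\{u_x^o(y-\xi(x))\,u_x(y-s)+u_x^c(y-\xi(x))\,u_x^o(y-s)\big\}\,dy .
\end{align*}

\smallskip\noindent\textbf{Step 2} (local averages of $F_x$).
Since $u_x^o\le C_0$, we have $\|F_x\|_\infty\le Cn$. Since $pT\ge1$ and $\log(1/\tau_x)\le CL$,
\[
\|u_x^o\|_{1/p}\le C(\tau_xL)^p,\qquad \|u_x^o\|_T\le C(\tau_xL)^{1/T}.
\]
As $2p=1+1/T$, Young's convolution inequality gives
\[
\|F_x\|_T\le\beta_x\big(\|u_x^o\|_{1/p}^2+2\|u_x^c\|_1\|u_x^o\|_T\big)\le C\beta_x\tau_x^{2p}L^2\le C\lambda L^2 .
\]
By H\"older's inequality, the average of $F_x$ over an interval of length at least $c_T\gamma\Delta^{T+\gamma}$, where $\Delta\le1$, is at most
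\[
G(\Delta)=C\min\{n,\ \lambda L^3\Delta^{-1-\gamma}\}.
\]
Splitting the integral at $\Delta=n^{-2}$ shows that
\[
\epsilon_1:=2\int_0^1G(\Delta)\,d\Delta\le C/n+C\lambda L^4\le C/L .
\]

\smallskip\noindent\textbf{Step 3} (a bound for $H_k$).
Expand the exponential in $H_k$ as
\[
\sum_{l\ge0}\int_{z_1<\dots<z_l}\prod_{i=1}^lF_{z_i}(\xi'(z_i))\,dz_i .
\]
Apply Lemma~\ref{lem:prior}(ii) to the points in the order $x_1,\dots,x_k,z_1,\dots,z_l$. Put $x_0=0$ and $\Delta_i=\min(x_i-x_{i-1},h-x_i)$. The point $x_i$ contributes a factor of at most $CL\tau_{x_i}\Delta_i^{-T-\gamma}$.

The points $x_i$ cut $(0,h)$ into $k+1$ gaps. A point $z$ contributes at most $G(\Delta)$. Here $\Delta$ is the smaller of its distances to the nearest point on its left (or $0$) and to the right end of its gap. The sum over all configurations of the $z$'s therefore factorizes over the gaps. Within one gap, integrate the points from right to left. Each integration gives at most $\epsilon_1$, so the gap contributes at most $(1-\epsilon_1)^{-1}$. Hence
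\[
H_k\le(1-\epsilon_1)^{-(k+1)}\prod_{i=1}^kCL\,\tau_{x_i}\Delta_i^{-T-\gamma}.
\]

\smallskip\noindent\textbf{Step 4} (summation).
The last bound does not depend on the $y_i$. Integrating over $y_i$ in \eqref{eq:mecke} gives a factor of at most $C_0\beta_{x_i}\tau_{x_i}\le C\lambda\tau_{x_i}^{-1/T}$.

By the choice of $\theta$, we have $(T+\gamma)\theta=1-\gamma$ and $0\le1/T-\theta\le2\gamma$. Thus $\tau_x^{\theta-1/T}\le n^{(4T+4)\gamma}=e^{4T+4}$. Each core point therefore contributes at most $C\lambda L\,\Delta_i^{\gamma-1}$. Integrate over $x_k,\dots,x_1$ in turn. Since $\int\Delta_i^{\gamma-1}dx_i\le2L$, each integration gives at most $\epsilon_2=C\lambda L^2$. Altogether,
\[
\E[Z^\theta\mid\xi]\le\sum_{k\ge0}(1-\epsilon_1)^{-(k+1)}\epsilon_2^k=\frac1{1-\epsilon_1-\epsilon_2}\le1+\frac CL .
\]
Taking the expectation over $\xi$ completes the proof. \hfill$\square$

\end{document}
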